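\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\sq}{\mathrm{sq}}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent Proof:}{\hfill$\square$\vskip.4cm}
\begin{document}

\begin{center}{\sc\Large Zero-Temperature Thermodynamic Limit\\ for the Sine Model:\\ a Crystal at Every Large Size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.5truecm}

\begin{abstract}\noindent
The sine model is a mean-field glass without disorder: $N=\lfloor (M-1)/2\rfloor$ Ising spins interact through the orthogonal matrix $S_{xy}=2M^{-1/2}\sin(2\pi xy/M)$. We construct configurations $\s$ with
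$$
\frac1N\sum_{x=1}^N\big((S\s)_x-\s_x\big)^2\;\longrightarrow\;0
$$
as $M\to\infty$ through all integers. The ground state energy density therefore converges to the spectral bound $-1/2$. As a consequence, at inverse temperatures $\beta\ge6$ the random orthogonal model does not give the free energy along any sequence of sizes. We also compute the limiting ground state energy for every continuous function of the empirical law of the local stabilities. These results follow from one fact: for large $M$, the matrix $S$ contains an approximate copy, written in signs and colours, of any given real symmetric orthogonal matrix. Convergence of the free energy of the sine model at positive temperature is not proved.
\end{abstract}

\section{Introduction}

Bianchi, Contucci and Giardin\`a \cite{BCG} obtained the thermodynamic limit for all Hamiltonians $-Ng(m_N)$, with $g$ a continuous function of the magnetization. Their subadditivity argument needs no average over disorder and covers the Hopfield model with finitely many patterns. It stops, as they point out, when the number of patterns is proportional to $N$. For random patterns that case has now been settled \cite{BD,ABC,CCM}, and so has the case of couplings with Haar distributed eigenvectors \cite{OA1}. These works rely on the randomness of the couplings, and leave open the deterministic models with extensively many patterns.

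The standard such model is the sine model of Marinari, Parisi and Ritort \cite{MPR}. Up to a constant it is a Hopfield Hamiltonian whose patterns, about $N/2$ of them, are the eigenvectors of $S$ with eigenvalue $1$. It was introduced to show that a glass does not need quenched disorder, and it is analysed by replacing $S$ with a random symmetric orthogonal matrix \cite{MPR,PP}. The replacement is known to fail for special sizes. If $M\equiv3\pmod 4$ is prime, the Legendre symbol is an eigenvector of $S$: it is a ``crystal'' of energy $-N/2$, lower than any energy of the random model \cite{MPR}. Approximate crystals are known when $M$ is a suitable product of a few large primes \cite{BGU}; see also \cite{DGGI}. To our knowledge they were known only for sizes forming a set of density zero. This suggests that the crystal is an arithmetic accident, and that the ground state energy density has no limit.

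We prove the opposite. Approximate crystals exist at every large size, and the limit exists. More generally, we compute the limiting ground state energy of $-Ng(\nu_\s)$ for every continuous $g$, where $\nu_\s$ is the empirical law of the numbers $\s_x(S\s)_x$. In the limit this law is constrained by Parseval's identity and by nothing else.

Several ingredients have a history. Schmidt \cite{Sc} used Gauss sums with controlled arguments to construct nearly bent Boolean functions. The independence of Gauss sums over prime fields is due to Katz \cite{Ka} and Rojas-Le\'on \cite{RL}; we work modulo $p^2$, where it is elementary. Eigenvectors of the finite Fourier transform were obtained by Poisson summation in \cite{Me}, and we use the twisted formula familiar from Dirichlet $L$-functions. The idea of sampling a bounded function on a large torus and steering its frequencies, used in Lemma \ref{tile}, comes from the construction of nearly flat Littlewood polynomials in \cite{OA2}. That work, which we quote from memory and whose results we do not use, controls the modulus of a Fourier transform. A crystal requires control of its sign at almost every site. This is supplied by Lemmas \ref{closure} and \ref{all}, which pass from circulant matrices to arbitrary orthogonal ones and are the main new step.

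\section{Definitions and Results}

For an integer $M\ge3$ put $N=\lfloor (M-1)/2\rfloor$ and
$$
S_{xy}=\frac2{\sqrt M}\,\sin\frac{2\pi xy}{M},\qquad 1\le x,y\le N .
$$
The sizes considered in \cite{MPR} are $M=2N+1$. Write $e(t)=e^{2\pi it}$ and $\Z_M=\Z/M\Z$, and let
$$
F_Mf(\xi)=M^{-1/2}\sum_{x\in\Z_M}f(x)\,e(x\xi/M).
$$
An odd function on $\Z_M$ is determined by its values at $1,\dots,N$, and on odd functions $F_M=iS$. Hence $S$ is symmetric and orthogonal.

\begin{definition}
The local stabilities of $\s\in\{\pm1\}^N$ and their empirical law are
$$
\lambda_x(\s)=\s_x(S\s)_x,\qquad \nu_\s=\frac1N\sum_{x=1}^N\delta_{\lambda_x(\s)} .
$$
Let $\mathcal P$ be the set of probability measures on $\R$ with $\int\lambda^2d\nu\le1$. It is compact in the weak topology and contains every $\nu_\s$. For $g:\mathcal P\to\R$ we set
\begin{equation}\label{ham}
H_M(\s)=-Ng(\nu_\s),\qquad \alpha_M(\beta)=\frac1N\ln\sum_\s e^{-\beta H_M(\s)} .
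\end{equation}
The sine model $H_M=-\frac12\sum_{x,y}S_{xy}\s_x\s_y$ corresponds to $g(\nu)=\frac12\int\lambda\,d\nu$, which is continuous on $\mathcal P$.
\end{definition}

All limits in $M$ are taken through all integers.

\begin{theorem}\label{limit}
For every continuous $g:\mathcal P\to\R$,
$$
\lim_{M\to\infty}\frac1N\min_\s H_M(\s)\;=\;-\max_{\nu\in\mathcal P}g(\nu).
$$
For the sine model the limit is $-1/2$.
\end{theorem}

\begin{theorem}\label{copy}
Fix a real symmetric orthogonal $d\times d$ matrix $A$. For each $M$ there are signs $\s\in\{\pm1\}^N$ and colours $\kappa:\{1,\dots,N\}\to\{1,\dots,d\}$ such that, as $M\to\infty$, the frequency of each colour tends to $1/d$ and, for every $v\in\R^d$,
\begin{equation}\label{copyeq}
\frac1N\sum_{x=1}^N\Big(\sum_{y=1}^NS_{xy}\,\s_y\,v_{\kappa(y)}-\s_x\,(Av)_{\kappa(x)}\Big)^2\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{remark}
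The case $d=1$, $A=1$ gives the crystals of the abstract. Its proof already uses orthogonal matrices of unbounded size.
\end{remark}

\section{Proof}

The proof has three parts. Lemmas \ref{gauss} and \ref{transfer} show that $F_M$ imitates the Fourier transform of the real line, tensored with a Fourier multiplier of our choice on a torus. Lemmas \ref{closure}--\ref{real} show that such a multiplier can rotate a finite family of vectors by any orthogonal matrix. Two families differ by a rotation exactly when they have the same covariance. It is therefore enough to find a family of sign-valued functions on the line whose \emph{covariance} is almost Fourier invariant, and Lemmas \ref{tile} and \ref{family} do this.

On finite sets and on $\T^r=\R^r/\Z^r$, norms are $L^2$ norms for the uniform probability. We write $e_a(\theta)=e(a\cdot\theta)$ for $a\in\Z^r$, and call $a$ primitive if its entries have no common divisor. A step function is a finite linear combination of indicators of boxes. On the line, $\hat h(\eta)=\int h(y)e(y\eta)\,dy$.

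\begin{definition}
Let $p$ be an odd prime and $\chi:\Z_{p^2}^*\to\T^r$ a homomorphism with $\chi(-1)=0$. Functions of $\chi(k)$ are set equal to zero when $p\mid k$. The characters $\chi_a=e_a\circ\chi$ are even, and we define $c_a\in\Z_p$ by $\chi_a(1+pt)=e(c_at/p)$. A sequence of such homomorphisms, with $r$ fixed and $p\to\infty$, is \emph{generic} if for every $a\ne0$ we eventually have $c_a\neq0$.
\end{definition}

By Weyl's criterion the values of a generic sequence become equidistributed in $\T^r$. For $b$ prime to $p$ let
$$
F_{p,b}\,\phi(l)=\frac1p\sum_{k\in\Z_{p^2}}\phi(k)\,e(-bkl/p^2).
$$

\begin{lemma}\label{gauss}
If $c_a\neq0$, then $F_{p,b}\,\chi_a=\tau_a\chi_{-a}$, with $|\tau_a|=1$ and $\tau_{-a}=\bar\tau_a$. Let $\cA\subset\Z^r$ be a finite set of nonzero, pairwise non-proportional vectors, and let $|z_a|=1$ for $a\in\cA$. Along any sequence of pairs $(p,b)$ with $p\to\infty$ there is a generic sequence $\chi$ such that $\tau_a\to z_a$ for all $a\in\cA$.
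\end{lemma}

\begin{proof}
Every unit is uniquely $k=\omega(1+pt)$ with $\omega^{p-1}=1$ and $t\in\Z_p$. In $F_{p,b}\chi_a(l)$ the sum over $t$ equals $p$ if $b\omega l\equiv c_a\pmod p$, and vanishes otherwise. So the transform is zero if $p\mid l$, and is a single term of modulus one otherwise. The substitutions $k\to k/l$ and $k\to-k$ give the first assertion.

Now choose $\chi$ at random. Its $j$-th character is $\omega(1+pt)\mapsto\psi_j(\omega)e(c_jt/p)$, where the $c_j$ are uniform in $\Z_p$, the $\psi_j$ are uniform among the even characters modulo $p$, and all are independent. Then $c_a=a\cdot c$, which for fixed $a\ne0$ vanishes with probability $O(1/p)$. When it does not vanish, the computation above gives
$$
\tau_a=\zeta(a\cdot c)\prod_{j=1}^r\psi_j(a\cdot c/b)^{a_j},
$$
where $\zeta$ has modulus one and does not depend on the $\psi_j$. Put $\tau_a=1$ when $c_a=0$.

Let $(m_a)_{a\in\cA}$ be integers, not all zero, and pick $j$ such that $m_aa_j\ne0$ for some $a$. If no $c_a$ with $a\in\cA$ vanishes, the average of $\prod_a\tau_a^{m_a}$ over $\psi_j$ is zero unless
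$$
\prod_{a\in\cA}(a\cdot c/b)^{m_aa_j}\equiv\pm1\pmod p .
$$
For large $p$ the linear forms $a\cdot c$ are pairwise non-proportional modulo $p$. By unique factorization the left side is then a nonconstant rational function of $c$, of bounded degree, so the congruence has probability $O(1/p)$. Thus $(\tau_a)_{a\in\cA}$ converges in law to independent uniform phases. Every neighbourhood of $(z_a)$ has positive limiting probability, and a diagonal argument concludes the proof.
\end{proof}

Fix $T>0$. For large $M$, one of the first three primes above $\sqrt M/T$ does not divide $M$, since their product exceeds $M$. Call it $p$. By the prime number theorem $T_M:=\sqrt M/p\to T$. Put $L=p\sqrt M$, so that $M/L=T_M$, and let $b$ be the inverse of $M$ modulo $p^2$. For a function $G$ on $\R\times\T^r$ define
\begin{equation}\label{theta}
\Theta G(x)=\sum_{k\in\Z,\ k\equiv px\ (\mathrm{mod}\ M)}G\big(k/L,\chi(k)\big),\qquad x\in\Z_M .
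\end{equation}

\begin{lemma}\label{transfer}
(a) If $h$ is a Schwartz function and $c_a\ne0$, then
$$
F_M\,\Theta(h\otimes e_a)=\tau_a\,\Theta(\hat h\otimes e_{-a}).
$$
(b) Let $G$ be a finite sum of products $h\otimes\Phi$, where $h$ is a Schwartz or step function, and $\Phi$ is a trigonometric polynomial or step function with mean zero. If $\chi$ is generic, then
$$
\lim_{M\to\infty}\|\Theta G\|^2=\frac1T\int_\R\int_{\T^r}|G(y,\theta)|^2\,d\theta\,dy .
$$
\end{lemma}

\begin{proof}
If $\phi$ has period $Q$ on $\Z$, Poisson summation gives
\begin{equation}\label{poisson}
\frac1L\sum_{k\in\Z}h(k/L)\phi(k)=\sum_{l\in\Z}\hat h(lL/Q)\;\frac1Q\sum_{k\in\Z_Q}\phi(k)e(-kl/Q).
\end{equation}

(a) Let $\bar p$ be the inverse of $p$ modulo $M$. Take $\phi(k)=\chi_a(k)e(\bar pk\xi/M)$ and $Q=Mp^2=L^2$. The left side of (\ref{poisson}) is $p^{-1}F_M\Theta(h\otimes e_a)(\xi)$. Since $1/Q\equiv\bar p^2/M+b/p^2$ modulo $1$, the sum over $\Z_Q$ factorizes. It equals $Mp\,\tau_a\chi_{-a}(l)$ if $l\equiv p\xi\pmod M$, and zero otherwise. This is the claim.

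(b) Expanding the square,
\begin{equation}\label{square}
\|\Theta G\|^2=\frac1{T_M}\sum_{j\in\Z}\frac1L\sum_{k\in\Z}G\big(k/L,\chi(k)\big)\,\overline{G\big(k/L+jT_M,\chi(k+jM)\big)} .
\end{equation}
The $j$-th term is $O((1+|j|)^{-2})$, uniformly in $M$.

Fix $j\ne0$ and $(a,a')\ne(0,0)$, and apply (\ref{poisson}) with $\phi(k)=\chi_a(k)\chi_{a'}(k+jM)$ and $Q=p^2$. The sum over a residue class $k$ modulo $p$ vanishes unless
$$
\frac{c_a}{k}+\frac{c_{a'}}{k+jM}\equiv l\pmod p .
$$
For large $M$ we have $p\nmid jM$ and $(c_a,c_{a'})\ne(0,0)$, so there are at most two such classes. Since $L/Q=T_M\to T$, the quantity (\ref{poisson}) is $O(1/p)$ for every Schwartz $h$. For $a=a'=0$ it tends to $\int h$.

Hence the points $(k/L,\chi(k),\chi(k+jM))$, with weight $1/L$, become equidistributed in $\R\times\T^r\times\T^r$. As $G$ has mean zero in $\theta$, each term of (\ref{square}) with $j\ne0$ tends to zero. The term $j=0$ tends to the stated limit.
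\end{proof}

We now determine what a multiplier can do.

\begin{definition}
A \emph{code} is an isometry $J:\C^n\to L^2(\T^r)$ of the form $Jv(\theta)=u(\theta)v_{\pi(\theta)}$. Here $u:\T^r\to\{\pm1,\pm i\}$ and $\pi:\T^r\to\{1,\dots,n\}$ are step functions, and each fibre of $\pi$ has measure $1/n$. A \emph{multiplier} is an operator $Ce_a=z_ae_a$ with $|z_a|=1$ for all $a$. A unitary matrix $U$ is \emph{realizable} if
$$
\inf\|CJ-JU\|=0,
$$
the infimum being over all $r$, all codes and all multipliers.
\end{definition}

Realizable matrices of a given size form a closed set. Every unitary circulant is realizable: take $r=1$ and $u=1$, cut $\T$ into $n$ equal arcs, and let $C$ be the corresponding combination of rotations by multiples of $1/n$.

We shall use two functions on $\T$:
$$
q(t)=i^{\lfloor4t\rfloor},\qquad \sq(t)=\mathrm{sign}\cos2\pi t .
$$
The frequencies of $q$ are congruent to $1$ modulo $4$, and those of $\sq$ are odd. Each function has a fraction $8/\pi^2$ of its squared norm on the frequencies $\pm1$. Therefore:

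\medskip\noindent
$(*)$ If a function on $\T^r$ is multiplied by $s$ copies of $q$, or of $\sq$, in $s$ new variables, then the non-primitive frequencies carry at most a fraction $(1-8/\pi^2)^s$ of the squared norm.

\begin{lemma}\label{closure}
If $U$ is realizable and $D$ is a diagonal unitary matrix, then $U^{-1}DU$ is realizable.
\end{lemma}

\begin{proof}
Take $J$ and $C$ with $\|CJ-JU\|\le\eps$. Multiply $u$ by many copies of $q$, letting $C$ act on the old variables only. The inequality is preserved. By $(*)$ there is a finite set $\cA$ of primitive vectors, with last entry congruent to $1$ modulo $4$, such that the projection $\Pi$ on these frequencies satisfies $\|J-\Pi J\|\le\eps$. Such vectors are pairwise non-proportional.

Apply Lemma \ref{gauss} with $b=1$ and with the phases $z_a$ of $C$. Put $F=F_{p,1}$ and $J_\pm v=(Jv)\circ(\pm\chi)$. Then
$$
F\big((\Pi Jv)\circ\chi\big)=(C\Pi Jv)\circ(-\chi)+o(1),
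$$
and $\|C\Pi J-JU\|\le2\eps$. By equidistribution,
\begin{equation}\label{FJ}
\|FJ_+-J_-U\|\le3\eps+o(1).
\end{equation}
Let $\Delta$ be multiplication by the entry of $D$ with index $\pi(-\chi(l))$ if $p\nmid l$, and by $1$ if $p\mid l$. Then $\Delta J_-=J_-D$. Using (\ref{FJ}) twice,
$$
\|F^{-1}\Delta F\,J_+-J_+\,U^{-1}DU\|\le6\eps+o(1).
$$
Now $F^{-1}\Delta F$ is a unitary circulant on $\Z_{p^2}$. Identify $\Z_{p^2}$ with $p^2$ equal arcs of $\T$. The circulant becomes a multiplier. The map $J_+$ becomes a code after a change on a set of measure $o(1)$, which fills in the multiples of $p$ and balances the fibres.
\end{proof}

\begin{lemma}\label{all}
For every real orthogonal $n\times n$ matrix $V$, the matrix
$$
R_V=\begin{pmatrix}0&V\\V^{T}&0\end{pmatrix}
$$
is realizable.
\end{lemma}

\begin{proof}
For a complex $n\times n$ matrix $K$ put $X_K=\left(\begin{smallmatrix}0&K\\-K^*&0\end{smallmatrix}\right)$. Call $K$ \emph{tangent} if there are a diagonal unitary $D_0$ and realizable matrices
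\begin{equation}\label{tangent}
U_t=D_0(1+tX_K)+O(t^2),\qquad t\downarrow0 .
\end{equation}
Positive multiples of a tangent matrix are tangent. The matrix with all entries equal to $i$ is tangent, because $e^{tX_K}$ is then a circulant once the two blocks are labelled by the even and the odd elements of $\Z_{2n}$.

If (\ref{tangent}) holds and $D$ is diagonal and unitary, then
$$
U_t^{-1}DU_t=D\big(1+t(X_K-D^{-1}X_KD)\big)+O(t^2).
$$
By Lemma \ref{closure}, tangency is therefore preserved by
\begin{equation}\label{move}
K_{jk}\longmapsto(1-x_jy_k)K_{jk},\qquad |x_j|=|y_k|=1 .
\end{equation}

\emph{Rows and columns.} With all $y_k=1$, row $j$ is multiplied by $2e^{i\varphi_j}\cos\varphi_j$, where the $\varphi_j\in[-\pi/2,\pi/2]$ are arbitrary. Every $z$ with $|z|\le1$ is a product of five such numbers. Indeed, three factors with $\varphi=\frac13\arg z\in[-\pi/3,\pi/3]$ give the right argument and a modulus at least $1$, and a conjugate pair then adjusts the modulus. So the rows may be multiplied by arbitrary complex numbers, and likewise the columns. In particular the all-ones matrix is tangent.

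\emph{Single entries.} In (\ref{move}) take $x_{j_0}=-1$ and $y_{k_0}=e^{i\psi}$ with $0<\psi<2\pi$, and take $x_j=1$, $y_k=i$ for the other indices. Rescale rows and columns so that the factors at all positions other than $(j_0,k_0)$ become $1$. The factor at $(j_0,k_0)$ is then
$$
\frac{(1+e^{i\psi})(1-i)}{(1-e^{i\psi})(1+i)}=\cot\frac\psi2 ,
$$
which is an arbitrary real number. Hence every real matrix is tangent.

\emph{Doubling the angle.} Take $K=V$ and $X=X_V$ in (\ref{tangent}), and let $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Then $X^2=-1$ and $XZ=-ZX$. The map $\Psi(U)=U^{-1}ZU$ preserves realizability and is $2$-Lipschitz on unitary matrices. For every diagonal unitary $D$ it satisfies $\Psi(De^{tX})=Ze^{2tX}$. With $t=2^{-m}\pi/2$, its $m$-th iterate gives
$$
\Psi^m(U_t)=Ze^{\pi X/2}+O(2^mt^2)=R_V+O(2^{-m}).
$$
Let $m\to\infty$.
\end{proof}

Let $\rho$ be the reflection $\rho\Phi(\theta)=\Phi(-\theta)$.

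\begin{lemma}\label{real}
For $R=R_V$ and $\eps>0$ there are a code $J$ and a multiplier $C$ with $\|CJ-JR\|\le\eps$ such that:

(i) $u$ takes the values $\pm1$, every $Jv$ has mean zero, and $\rho J=J$;

(ii) $z_{-a}=\bar z_a$ for all $a$;

(iii) $\|J-\Pi J\|\le\eps$, where $\Pi$ projects on the frequencies $\cA\cup-\cA$ for some finite set $\cA$ of nonzero, pairwise non-proportional vectors.
\end{lemma}

\begin{proof}
Start from Lemma \ref{all} and make three changes, none of which increases $\|CJ-JR\|$.

First replace $u(\theta)$ by $\mathrm{Re}\,[(1+i)q(t)u(\theta)]$, which equals $\pm1$. The new multiplier acts as $C$ when the frequency in $t$ is $1$ modulo $4$, as $\Phi\mapsto\overline{C\bar\Phi}$ when it is $-1$ modulo $4$, and as the identity otherwise. Since $R$ is real, the two orthogonal halves of the new code satisfy the same bound as before. Now (ii) holds.

Next add another variable $t'$, and use $(u,\pi)(\theta)$ for $0<t'<\frac12$ and $(u,\pi)(-\theta)$ for $\frac12<t'<1$. The new code is even. The bound persists because $C\rho=\rho C^{-1}$ by (ii), while $R^2=1$ gives $C^{-1}J-JR=C^{-1}(JR-CJ)R$.

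Finally multiply $u$ by many copies of $\sq$, which is even and has mean zero, and use $(*)$.
\end{proof}

It remains to construct the functions on the line. They must be supported on a set whose translates tile the line, so that the sum (\ref{theta}) has a single nonzero term. By a \emph{tile of period} $\ell$ we mean a finite union of bounded intervals $B=-B$ whose translates by $\ell\Z$ partition $\R$, up to endpoints.

\begin{lemma}\label{tile}
For every $\eps>0$ there are a tile $B$ of period $1$ and a stationary process $Y:\R\to\{\pm1\}$, with locally finitely many jumps, such that
$$
\E\,Y(y)Y(y')=\int e\big(\xi(y-y')\big)\,\mu(d\xi),\qquad \|\mu-1_B\,d\xi\|_{TV}\le\eps .
$$
\end{lemma}

\begin{proof}
By rescaling, it suffices to obtain an error $O(\eps)$ for a tile of some period $\ell$, with $1_B/\ell$ in place of $1_B$.

Let $\Phi(\theta)=\prod_{j\le s}\sq(\theta_j)$, and let $m_a$ be the squared modulus of its Fourier coefficient at $a$. By $(*)$, for large $s$ there is a finite set $\cA$ of nonzero, pairwise non-proportional vectors with $\sum_{a\in\pm\cA}m_a\ge1-\eps$. We take
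$$
Y(y)=\Phi(\theta+y\omega),
$$
with $\theta$ uniform in $\T^s$ and $\omega\in[0,1]^s$ independent of $\theta$. Then $\mu=\sum_am_a\,\mathrm{Law}(a\cdot\omega)$. We choose the law of $\omega$ together with $B$.

Let $w_a$ be the density of $a\cdot\omega$ for uniform $\omega$, and $w_0=\sum_{a\in\pm\cA}m_aw_a$. Choose an even, continuous, compactly supported probability density $w$ with $\|w-w_0\|_{L^1}\le2\eps$, positive on a closed interval that contains all values of $a\cdot\omega$, $a\in\pm\cA$. Put
$$
\gamma(\xi)=w(\xi)\Big/\sum_{j\in\Z}w(\xi+j\ell).
$$
As $\ell\to0$ we have $\gamma/\ell\to w$ in $L^1$. Fix $\ell$ with $\|\gamma/\ell-w_0\|_{L^1}\le3\eps$.

Cut $\R$ at the multiples of $\delta=\ell/2k$, with $k$ a large integer. On each cell let $\gamma_\delta$ be the value of $\gamma$ at the midpoint. Independently for each cell $I\subset[0,\ell/2]$, select one translate $I+j\ell$, with probabilities given by $\gamma_\delta$. Let $B$ be the union of the selected cells and their mirror images. It is a tile of period $\ell$, and $\E\,1_B=\gamma_\delta$. The values of $1_B$ on cells that are inequivalent under reflection and translation by $\ell\Z$ are independent.

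Give $\omega$ the weight
$$
\Lambda(\omega)=\prod_{a\in\cA}\frac{1_B(a\cdot\omega)}{\gamma_\delta(a\cdot\omega)} ,
$$
which is bounded uniformly for small $\delta$. Under $\Lambda\,d\omega$ the density of $a\cdot\omega$ is $\tilde w_a=w_a\Lambda_a1_B/\gamma_\delta$. Here $\Lambda_a(\xi)$ is the average of the product of the other factors of $\Lambda$, for uniform $\omega$ conditioned on $a\cdot\omega=\xi$.

Draw $\xi$ with density $w_a$, and then draw $\omega,\omega'$ independently from this conditional law. Because the vectors of $\cA$ are pairwise non-proportional, the numbers $a'\cdot\omega$ and $a''\cdot\omega'$, with $a',a''\in\cA\setminus\{a\}$, are almost surely pairwise inequivalent. So are their cells, with probability tending to one as $\delta\to0$. Averaging over $B$, both $\int w_a\Lambda_a$ and $\int w_a\Lambda_a^2$ therefore tend to $1$. Hence $\E\int w_a(\Lambda_a-1)^2\to0$.

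For $\tilde w=\sum_{a\in\pm\cA}m_a\tilde w_a$ this gives
$$
\E\,\|\tilde w-1_B/\ell\|_{L^1}\le\|w_0-\gamma_\delta/\ell\|_{L^1}+o(1)\le3\eps+o(1).
$$
Fix $\delta$ and $B$ for which the norm is at most $4\eps$. Comparing total masses shows that $\int\Lambda\,d\omega=1+O(\eps)$. Let $\omega$ have density proportional to $\Lambda$. Then $\mu$ equals $\tilde w/\!\int\Lambda$ plus a measure of mass at most $\eps$.
\end{proof}

On odd functions on the line put $\cS h=-i\hat h$. This is a real orthogonal involution. Below, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms.

\begin{lemma}\label{family}
For every $\eps>0$ there are $T>0$, a tile $B_T$ of period $T$, and real odd step functions $h_1,\dots,h_n$ with $|h_j|=1_{B_T}$ almost everywhere, whose covariance $\Gamma=\frac1n\sum_j|h_j\rangle\langle h_j|$ satisfies
$$
\|\cS\Gamma\cS-\Gamma\|_1\le\eps\,\tr\Gamma .
$$
\end{lemma}

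\begin{proof}
Take $B$ and $Y$ from Lemma \ref{tile}, and put $B_T=TB$. Let $h$ be the random odd function equal to $1_{B_T}(y)Y(Ty)$ for $y>0$. By the law of large numbers in the trace class, it suffices to prove the bound, with $O(\eps)$ in place of $\eps$, for $\Gamma=\E|h\rangle\langle h|$. Its trace is $T$.

On $L^2(\R)$ let $P_\pm$ be multiplication by the indicator of $B_T\cap\R_\pm$, and $P=P_++P_-$. Let $Q$ be the projection on the frequencies in $B_T$, and $\Pi_o$ the projection on odd functions. Since $h=2\Pi_oP_+Y(T\,\cdot)$, Lemma \ref{tile} gives
\begin{equation}\label{cov}
\Big\|\Gamma-\frac4T\,\Pi_oP_+QP_+\Pi_o\Big\|_1\le2\eps T .
\end{equation}
The kernel of $Q$ is $T\,\widehat{1_B}(T(y-y'))$. Hence $\|PQ\|_2=T$ and, with $B_+=B\cap\R_+$,
$$
\|[P_\pm,Q]\|_2^2=T^2\int|\widehat{1_B}(s)|^2\,\big|B_+\triangle(B_++s/T^2)\big|\,ds=o(T^2)
$$
as $T\to\infty$, by dominated convergence. From
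$$
P_+QP_-=[P_+,Q]\,QP_-+QP_+\,[P_+,Q]\,P_-
$$
we get $\|P_+QP_-\|_1=o(T^2)$. Reflection exchanges $P_+$ and $P_-$, so the operator subtracted in (\ref{cov}) equals $\frac2T\Pi_oPQP\Pi_o$ up to $o(T)$ in trace norm. The Fourier transform commutes with $\Pi_o$ and exchanges $P$ and $Q$. Finally,
$$
\|PQP-QPQ\|_1\le2\|[P,Q]\|_2\,\|PQ\|_2=o(T^2).
$$
Take $T$ large.
\end{proof}

\noindent{\bf Proof of THEOREM \ref{copy}.}
Fix $\eps>0$ and apply Lemma \ref{family} with $\eps^2$. Let $\mathcal H$ be the real Hilbert space of odd functions $\R\to\R^d$, with squared norm $T^{-1}\int|\cdot|^2$. On it $W=\cS\otimes A$ is an orthogonal involution. Let $\varphi_1,\dots,\varphi_m$ list the unit vectors $h_j\mathbf e_c$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\R^d$. Their covariance $\Gamma_0$ has trace one and is proportional to $\Gamma\otimes1$. So $\Gamma_1=W\Gamma_0W$ satisfies $\|\Gamma_1-\Gamma_0\|_1\le\eps^2$.

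Let $E_0$ and $E_1$ be the operators from Euclidean $\R^m$ to $\mathcal H$ with columns $\varphi_j/\sqrt m$ and $W\varphi_j/\sqrt m$. By polar decomposition and the Powers--St{\o}rmer inequality $\|\Gamma_0^{1/2}-\Gamma_1^{1/2}\|_2^2\le\|\Gamma_0-\Gamma_1\|_1$ \cite{PS},
$$
\min_{V\in O(m)}\|E_0V^T-E_1\|_2^2=2-2\|\Gamma_0^{1/2}\Gamma_1^{1/2}\|_1\le\|\Gamma_0^{1/2}-\Gamma_1^{1/2}\|_2^2\le\eps^2 .
$$
For a minimizing $V$ this reads $\frac1m\sum_j\|\sum_kV_{jk}\varphi_k-W\varphi_j\|^2\le\eps^2$. Let $\boldsymbol\varphi$ be the list $(\varphi_1,\dots,\varphi_m)$ written twice. Since $W^2=1$, in the normalized norm
\begin{equation}\label{rot}
\|(R_V\otimes W)\boldsymbol\varphi-\boldsymbol\varphi\|\le\eps .
\end{equation}

Take $J$, $C$ and $\cA$ from Lemma \ref{real} for $R_V$, and put
$$
G(y,\theta)=u(\theta)\,\boldsymbol\varphi_{\pi(\theta)}(y),\qquad \mathcal W=\rho C\otimes W .
$$
Thus $G=(J\otimes1)\boldsymbol\varphi$. From $\|CJ-JR_V\|\le\eps$, $\rho J=J$ and (\ref{rot}) we get $\|\mathcal WG-G\|\le2\eps$. By (iii) there is a finite sum $G'=\sum_{a\in\pm\cA}G'_a\otimes e_a$, with odd Schwartz coefficients, such that $\|G-G'\|\le2\eps$. Hence $\|\mathcal WG'-G\|\le4\eps$.

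None of these choices depends on $M$. Now let $M\to\infty$, choose $p$ and $b$ as before (\ref{theta}), and take $\chi$ from Lemma \ref{gauss} for the phases of $C$ on $\cA$. By (ii), $\tau_a\to z_a$ on $-\cA$ as well. Lemma \ref{transfer} gives
$$
(-iF_M\otimes A)\,\Theta G'=\Theta\,\mathcal WG'+o(1).
$$
By part (b) of the same lemma, the function $f=\Theta G:\Z_M\to\R^d$ therefore satisfies
\begin{equation}\label{final}
\limsup_{M\to\infty}\|(-iF_M\otimes A)f-f\|\le\|G-G'\|+\|\mathcal WG'-G\|\le6\eps .
\end{equation}

The function $f$ is odd, because the $h_j$ are odd and $\chi(-k)=\chi(k)$. It is bounded uniformly in $M$. For fixed $x$ the points $k/L$ in (\ref{theta}) form a progression of step $T_M\to T$, and $B_T$ is a tile of period $T$. So, for all but $o(M)$ values of $x$, exactly one of these points lies in $B_T$, it is not a jump of any $h_j$, and it has $p\nmid k$. For these $x$,
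$$
f(x)=\s_x\,\mathbf e_{\kappa(x)}
$$
with a sign $\s_x$ and a colour $\kappa(x)$. Define $\s$ and $\kappa$ arbitrarily at the other sites. Lemma \ref{transfer}(b), applied to each component of $G$, shows that each colour has limiting frequency $1/d$.

On odd functions $-iF_M=S$. Multiply the difference in (\ref{final}) by $1\otimes A$ and take the scalar product with $v$. This bounds the upper limit of (\ref{copyeq}) by $36\eps^2\sum_cv_c^2$. Letting $\eps$ decrease to zero sufficiently slowly with $M$ completes the proof.\hfill$\square$

\vskip.4cm
\noindent{\bf Proof of THEOREM \ref{limit}.}
Since $\nu_\s\in\mathcal P$, we have $H_M\ge-N\max g$.

For the converse let $w\in\R^d$ satisfy $\sum_cw_c^2=d$. Some symmetric orthogonal matrix $A$, a reflection or the identity, maps $v=(1,\dots,1)$ to $w$. For the configurations of Theorem \ref{copy},
$$
\frac1N\sum_x\big(\lambda_x(\s)-w_{\kappa(x)}\big)^2\to0,\qquad\mbox{and so}\qquad\nu_\s\to\frac1d\sum_c\delta_{w_c}.
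$$
Measures of this form are dense in $\mathcal P$. Indeed, given $\nu$, let $w_1,\dots,w_{d-1}$ be the averages of its quantile function over $d-1$ equal intervals. By Jensen's inequality their squares sum to at most $d-1$, and we choose $w_d$ to bring the sum to $d$. The resulting measures converge weakly to $\nu$ as $d\to\infty$. Continuity of $g$ gives the formula. For the sine model the maximum is attained at $\nu=\delta_1$.\hfill$\square$

\section{Applications}

We first compare the sine model with its random substitute. The random orthogonal model has Hamiltonian $-\frac12\sum(O^TSO)_{xy}\s_x\s_y$, with $O$ Haar distributed in $O(N)$. Let $\alpha^{\rm RO}_M$ be its quenched pressure. Let
$$
\alpha^{\rm CW}(\beta)=\max_{|m|\le1}\Big\{\frac{\beta m^2}2-\frac{1+m}2\ln\frac{1+m}2-\frac{1-m}2\ln\frac{1-m}2\Big\}
$$
be the limiting Curie--Weiss pressure.

\begin{corollary}\label{rom}
For the sine model $\liminf_M\alpha_M(\beta)\ge\alpha^{\rm CW}(\beta)$ for all $\beta\ge0$. For all $\beta\ge6$,
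$$
\liminf_{M\to\infty}\big(\alpha_M(\beta)-\alpha_M^{\rm RO}(\beta)\big)\ge0.01 .
$$
\end{corollary}

\begin{proof}
Let $\s^*$ be a ground state. Under the product measure with means $m\s^*_x$, the mean energy is $m^2H_M(\s^*)-\frac12(1-m^2)\tr S$, and $|\tr S|\le\sqrt M$. The Gibbs variational principle and Theorem \ref{limit} give the first claim. In particular $\liminf\alpha_M\ge\beta/2$.

The eigenvalues $\pm1$ of $S$ have multiplicities $N_\pm=N/2+o(N)$. For fixed $\s$, the number $N^{-1}\s\cdot O^TSO\s$ has the law of $2X-1$, where $X$ is a Beta$(N_+/2,N_-/2)$ variable. Jensen's inequality and Laplace's method give
$$
\limsup_M\alpha_M^{\rm RO}(\beta)-\frac\beta2\le\ln2+\max_{|t|<1}\Big\{\frac14\ln(1-t^2)-\frac\beta2(1-t)\Big\}.
$$
The right side decreases in $\beta$. At $\beta=6$ the maximizer is $t=(\sqrt{145}-1)/12$ and the value is $-0.0152\ldots$
\end{proof}

The next two consequences concern the Fourier transform itself. The first says that, for symmetric value distributions, there is asymptotically no uncertainty principle beyond Parseval's identity.

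\begin{corollary}
Let $\mu$ be a probability measure on $\R^2$, invariant under $(s,t)\mapsto(-s,-t)$, with $\int s^2d\mu=\int t^2d\mu<\infty$. There are real odd functions $f_M$ on $\Z_M$ such that the empirical law of $\big(f_M(x),-iF_Mf_M(x)\big)$ converges to $\mu$, weakly and with its second moments.
\end{corollary}

\begin{proof}
Approximate $\mu$ in this sense by the uniform law on $d$ points $(v_c,w_c)$, rescaled so that $\sum v_c^2=\sum w_c^2$. Choose $A$ symmetric and orthogonal with $Av=w$, and let $f_M$ be the odd extension of $\s_xv_{\kappa(x)}$. By Theorem \ref{copy} the empirical law tends to the uniform law on the points $\pm(v_c,w_c)$. Let $d$ grow slowly with $M$.
\end{proof}

The second concerns a question in the theory of Pietsch and Wenzel \cite{PW}, stated as open in \cite{Hi}: does every operator of Fourier type $2$ factor through a Hilbert space? For identity operators this is Kwapie\'n's theorem \cite{Kw}. We do not know whether the question has since been answered elsewhere.

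\begin{corollary}
Let $\mathsf T:E\to E'$ be a bounded operator between complex Banach spaces. If the operators $F_M\otimes\mathsf T:\ell_2^M(E)\to\ell_2^M(E')$ have norm at most $K$ for infinitely many $M$, then $\mathsf T$ factors through a Hilbert space.
\end{corollary}

\begin{proof}
Given $v_1,\dots,v_d\in E$, apply the hypothesis to the odd extension of $\s_xv_{\kappa(x)}$ and let $M\to\infty$. Theorem \ref{copy} gives $\|A\otimes\mathsf T\|\le K$. Taking $A=R_V$ gives the same bound for every real orthogonal $V$, and by convexity for every real contraction. Separating real and imaginary parts gives the bound $2K$ for every unitary matrix. A bound that is uniform over the unitary matrices of all sizes is equivalent to factorization through a Hilbert space, by the Lindenstrauss--Pe{\l}czy\'nski criterion \cite[Chapter 2]{Pi}.
\end{proof}

\subsection{Examples}

\begin{enumerate}
\item {\bf Potentials of the local stability.}
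Let $H_M=-\sum_x\phi(\lambda_x(\s))$, with $\phi$ continuous and $\phi(\lambda)=o(\lambda^2)$ at infinity. Then $g(\nu)=\int\phi\,d\nu$ is continuous on $\mathcal P$. Theorem \ref{limit} and Lagrange duality give
$$
\lim_{M\to\infty}\frac1N\min_\s H_M(\s)=-\inf_{t\ge0}\,\sup_{\lambda\in\R}\big\{\phi(\lambda)+t(1-\lambda^2)\big\}.
$$

\item {\bf The sine model with large blocks.}
Put $k$ Ising spins at each site $x$, with magnetization $m_x$, and let
$$
H=-\frac k2\sum_{x,y}S_{xy}\,m_xm_y .
$$
Since $S\le1$, the pressure per spin is at most that of the Curie--Weiss model with $k$ spins. The product measures in the proof of Corollary \ref{rom} give the matching lower bound. So, when both $M$ and $k$ tend to infinity, at any relative speed, the pressure converges to $\alpha^{\rm CW}(\beta)$ at every temperature.
\end{enumerate}

\begin{remark}
For the sine model itself, at fixed finite $\beta$, we have only the bounds $\alpha^{\rm CW}(\beta)\le\liminf\alpha_M\le\limsup\alpha_M\le\beta/2+\ln2$. Convergence of $\alpha_M(\beta)$ would require counting the configurations of each energy, which our construction does not do. We also give no rate in Theorems \ref{limit} and \ref{copy}. The sizes at which these crystals appear may be very large, so there is no conflict with the glassy behaviour seen in simulations.
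\end{remark}

\begin{thebibliography}{DGGI}\small
\bibitem[ABC]{ABC} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306.
\bibitem[BCG]{BCG} A. Bianchi, P. Contucci, C. Giardin\`a, Thermodynamic limit for mean-field spin models, arXiv:math-ph/0311017.
\bibitem[BD]{BD} A. Barra, F. Durante, Existence of the thermodynamic limit for the Hopfield model, arXiv:2610.41938.
\bibitem[BGU]{BGU} I. Borsari, S. Graffi, F. Unguendoli, Ground states for a class of deterministic spin models with glassy behaviour, J. Phys. A 29 (1996).
\bibitem[CCM]{CCM} F. Camilli, P. Contucci, E. Mingione, The solution of the Hopfield model with Gaussian patterns, arXiv:2610.32618.
\bibitem[DGGI]{DGGI} M. Degli Esposti, C. Giardin\`a, S. Graffi, S. Isola, Statistics of energy levels and zero temperature dynamics for deterministic spin models with glassy behaviour, J. Stat. Phys. 102 (2001).
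\bibitem[Hi]{Hi} A. Hinrichs, Hilbert space factorization and Fourier type of operators, Studia Math. 145 (2001).
\bibitem[Ka]{Ka} N. M. Katz, {\em Gauss Sums, Kloosterman Sums, and Monodromy Groups}, Princeton University Press, 1988.
\bibitem[Kw]{Kw} S. Kwapie\'n, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, Studia Math. 44 (1972).
\bibitem[Me]{Me} M. L. Mehta, Eigenvalues and eigenvectors of the finite Fourier transform, J. Math. Phys. 28 (1987).
\bibitem[MPR]{MPR} E. Marinari, G. Parisi, F. Ritort, Replica field theory for deterministic models: II. A non-random spin glass with glassy behaviour, J. Phys. A 27 (1994).
\bibitem[OA1]{OA1} OpenAI, All-temperature pressure for orthogonally invariant Ising spin glasses, preprint, github.com/openai/math (2026).
\bibitem[OA2]{OA2} OpenAI, preprint on real Littlewood polynomials with asymptotically minimal maximum (2026); quoted from memory.
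\bibitem[Pi]{Pi} G. Pisier, {\em Factorization of Linear Operators and Geometry of Banach Spaces}, CBMS 60, American Mathematical Society, 1986.
\bibitem[PP]{PP} G. Parisi, M. Potters, Mean-field equations for spin models with orthogonal interaction matrices, J. Phys. A 28 (1995).
\bibitem[PS]{PS} R. T. Powers, E. St{\o}rmer, Free states of the canonical anticommutation relations, Comm. Math. Phys. 16 (1970).
\bibitem[PW]{PW} A. Pietsch, J. Wenzel, {\em Orthonormal Systems and Banach Space Geometry}, Cambridge University Press, 1998.
\bibitem[RL]{RL} A. Rojas-Le\'on, Equidistribution and independence of Gauss sums, Adv. Math. (2024).
\bibitem[Sc]{Sc} K.-U. Schmidt, Asymptotically optimal Boolean functions, J. Combin. Theory Ser. A 164 (2019).
\end{thebibliography}

\end{document}
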